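# A Short Proof of the DoStoVoQ Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

`DoStoVoQ` compresses a gradient by cutting it into buckets of dimension $d$, replacing each bucket by the nearest of $M$ random codewords, and correcting the bias with a $P$-bit scalar. Its main theorem says that the compressed gradients are conditionally independent and unbiased, with relative variance $O(M^{-2/d})+O(2^{-P})$. This note derives the theorem from two elementary estimates, without the limit theorem, uniform integrability argument or Anderson's inequality of the original proof. The bound is explicit, holds for every $M\ge2$, and needs no unimodality. One further lemma shows that the radial homogeneity assumed in the original proof is unnecessary for bounded densities, including Gaussians.

## 1 Introduction

In Federated Learning, $K$ workers holding losses $f_1,\dots,f_K$ seek

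$$\min_{\theta\in\mathbb R^D}\ \sum_{k=1}^K f_k(\theta) \tag{1}$$

by sending stochastic gradients to a server. Compressing these messages saves bandwidth but adds noise. If the compressors are independent and unbiased, with variance at most $\omega$ times the squared norm of the input, the noise averages out over the workers.

The main result of [1], its Theorem 4, establishes these properties for `DoStoVoQ`. Its proof goes through nine lemmas and two other theorems. It finds the limit law of the distance to the nearest codeword and passes to second moments by uniform integrability. It then makes the estimate uniform in the input by showing that the distortion, the second moment and the radial bias are all monotone in the input norm.

The proof given here has three steps.

1. **Distortion.** A lower bound on the probability of a small ball controls the distortion for all inputs at once.
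2. **Radial bias.** Quantizing $x$ and $-x$ with the same codebook shows that two well-placed codewords keep the bias factor away from zero, wherever the other $M-2$ lie.
3. **Recentering.** A variance is at most the mean squared distance to any fixed point. With a suitable choice of that point, neither the rate at which the bias vanishes nor the second moment of the selected codeword has to be estimated.

Section 2 states the estimates for one bucket and Section 3 states the theorem. The proof under the hypotheses of [1] occupies Appendices A.1–A.4 and relies on no result of [1]. Appendix A.5 treats bounded densities without radial homogeneity.

## 2 `StoVoQ` algorithm

### 2.1 Definitions and main properties

Let $D=Ld$ and $R=\sqrt D$. Write $\mathrm B(x;t)$ for a closed Euclidean ball of $\mathbb R^d$ and $v_d$ for the volume of $\mathrm B(0;1)$. All vectors to be quantized will lie in $\mathrm B=\mathrm B(0;R)$.

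**(a) Random Voronoi quantization.** The codebook $\mathcal C_M=(C_1,\dots,C_M)$ consists of $M\ge2$ independent vectors with density $p$. The codeword nearest to $x$ is almost surely unique and is denoted by $V(x)=\mathrm{VQ}(x,\mathcal C_M)$.

**H1.** *The density $p$ is invariant under orthogonal maps, $\sigma^2:=\mathbb E\|C_1\|^2<\infty$, and $m:=\inf_{\mathrm B}p>0$.*

Set

$$q=mv_dR^d,\qquad \tau=\mathbb P(C_1\notin \mathrm B)\le 1-q,\qquad c_d=\Gamma(1+2/d)\,v_d^{-2/d}.$$

**Lemma 1 (Distortion).** *Under H1, for all $x\in\mathrm B$,*

$$\mathbb E\|V(x)-x\|^2\le \Delta_M:=4c_d\,(mM)^{-2/d}+(\sigma^2+D)\,\tau^{M-1}.$$

See Appendix A.2 for the proof.

**(b) The radial bias.** By symmetry (Appendix A.1), there is a function $r_M\ge0$ such that

$$\mathbb E\,V(x)=r_M(\|x\|)\,x. \tag{2}$$

The value at the origin is arbitrary, and we take $r_M(0)=r_M(R)$. The algorithm divides by $r_M$, so the quantity to control is

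$$\kappa_M=\inf_{0\le\rho\le R}r_M(\rho).$$

Either of the next two conditions suffices. The first is assumption A5 of [1].

**H2 (Radial homogeneity).** *For all $x\in\mathbb R^d$ and $\beta\in(0,1]$, $\ \|\mathbb E\,\mathrm{VQ}(x,\beta\mathcal C_M)\|\le\|\mathbb E\,\mathrm{VQ}(x,\mathcal C_M)\|$.*

**H3 (Bounded density).** *$b:=\sup_{\mathrm B}p<\infty$.*

**Lemma 2.** *Under H1 and H2, $\ \kappa_M=r_M(R)\ge \frac12\,q^2\,16^{-d}$.*

**Lemma 3.** *Under H1 and H3, $\ \kappa_M\ge \frac{m}{2b}\,q^2\,4^{-d}$.*

These are proved in Appendices A.3 and A.5. That the Gaussian density satisfies H2 is stated in [1] without proof. Lemma 3 avoids the question, since every centered isotropic Gaussian satisfies H1 and H3.

**(c) Bias removal.** Let $P\ge1$, and place $2^P$ equally spaced points in $[0,1/\kappa_M]$, endpoints included. Under H2 this is the grid of [1, Proposition 1]. Given $x\in\mathrm B$, put $r=r_M(\|x\|)$. Round $1/r$ at random to one of its two neighbors on the grid, preserving the mean, independently of the codebook. The result $S$ satisfies

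$$\mathbb E S=\frac1r,\qquad 0\le S\le\frac1{\kappa_M},\qquad \operatorname{Var}S\le\frac{1}{4\kappa_M^2(2^P-1)^2}\le\frac{4^{-P}}{\kappa_M^2}, \tag{3}$$

because a variable taking two values a distance $h$ apart has variance at most $h^2/4$. The output of `StoVoQ` is $\hat x=S\,V(x)$.

### 2.2 Related works

**The original analysis.** The proof in [1] is the only earlier proof of the theorem that I know. From it I keep the algorithm, the symmetry argument for (2), the scaling argument that turns H2 into monotonicity of $r_M$, and the treatment of buckets and workers. The contributions of this note are the lower bounds on $r_M$ that are uniform in $M$, and the observation that such a bound and Lemma 1 are all the theorem needs.

**Random quantizers and nearest neighbors.** Lemma 1 is the standard tail computation for a nearest-neighbor distance; see Graf and Luschgy [2], Biau and Devroye [3], and Leluc et al. [4, Lemma 3]. Pronzato and Zhigljavsky [5] give exact integral formulas for the distortion of spherically symmetric random codebooks. The monotonicity of nearest-point maps, conditioning on the distance to the next neighbor, and pairing points by a reflection are also classical devices.

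**Unbiasedness by symmetry.** Rotational invariance followed by a scalar correction also underlies DRIVE [6], EDEN [7] and the scheme of Isik et al. [8], which use other codebooks. The rounding in (c) is the usual one, as in QSGD [9].

## 3 `DoStoVoQ` algorithm

Fix an iteration and omit its index. Worker $k$ compresses its stochastic gradient $g_k\in\mathbb R^D$ as follows.

1. It writes $\sqrt D\,g_k/\|g_k\|=(x_k^1,\dots,x_k^L)$ with $x_k^\ell\in\mathbb R^d$. Since $\sum_\ell\|x_k^\ell\|^2=D$, every bucket lies in $\mathrm B$.
2. It draws a fresh codebook and uses it to apply `StoVoQ` to all $L$ buckets.
3. The server, which also receives $\|g_k\|$, forms $\hat g_k=D^{-1/2}\|g_k\|\,(\hat x_k^1,\dots,\hat x_k^L)$.

A zero gradient is decoded as zero. Let $\mathcal G$ be the $\sigma$-field generated by the past and by $g_1,\dots,g_K$. Let $\xi_k$ collect the codebook and the uniform variables used for rounding by worker $k$. As in the analysis of [1], the norm is sent exactly, and $\xi_1,\dots,\xi_K,\mathcal G$ are mutually independent.

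**Theorem 1.** *Assume H1 and one of H2, H3. Let $\kappa>0$ be the lower bound in Lemma 2 or Lemma 3 respectively, which depends only on $p,d,D$. For all $M\ge2$ and $P\ge1$, at every iteration:*

*(i) $\hat g_1,\dots,\hat g_K$ are independent given $\mathcal G$;*

*(ii) $\mathbb E[\hat g_k\mid\mathcal G]=g_k$ for every $k$;*

*(iii) $\mathbb E[\|\hat g_k-g_k\|^2\mid\mathcal G]\le\omega_{M,P}\|g_k\|^2$ for every $k$, where*

$$\omega_{M,P}=\frac2{\kappa^2}\Big(\frac{\Delta_M}{d}+4^{-P}\Big). \tag{4}$$

*The constant $\omega_{M,P}$ decreases in $M$ and in $P$, and is $O(M^{-2/d})+O(4^{-P})$. Statement (iii) also holds with $\kappa_M$ in place of $\kappa$.*

**Comparison with Theorem 4 of [1].** That theorem lists no hypotheses. Its proof assumes invariance (A3), radial homogeneity (A5), and a condition A4 consisting of a moment bound, positivity near the origin and unimodality. Theorem 1 covers this setting, with three points made explicit.

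- The moment bound in A4 is printed without the polar Jacobian. It is used as $\mathbb E\|C_1\|^{2+\epsilon}<\infty$ in [1, Appendix C.1], and I read it that way. H1 asks only for a second moment.
- The constant in [1, Eq. (14)] is finite only if $p>0$ on the sphere of radius $R$. Together with A4, this gives $m>0$. Appendix B.2 shows that the rate can fail without this positivity.
- One needs $M\ge2$, since $r_1=0$ and the algorithm is undefined for $M=1$.

The convergence rates discussed in [1] depend on the compressor only through (i)–(iii), so they apply with the constant (4).

## A Proofs

### A.1 Three elementary facts

Assume H1. Then $V(x)$ is square integrable, since $\|V(x)\|\le\sum_i\|C_i\|$.

**Small balls.** Let $x\in\mathrm B$, $0\le t\le2R$ and $s=t/(2R)$. The ball $(1-s)x+s\mathrm B$ has radius $t/2$ and lies in $\mathrm B\cap\mathrm B(x;t)$. Hence

$$\mathbb P(\|C_1-x\|\le t)\ge mv_d\,(t/2)^d. \tag{5}$$

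**Monotonicity.** Add the inequalities $\|x-V(x)\|^2\le\|x-V(y)\|^2$ and $\|y-V(y)\|^2\le\|y-V(x)\|^2$, and expand. For every codebook, this gives

$$\langle x-y,\ V(x)-V(y)\rangle\ge0. \tag{6}$$

**Symmetry.** For orthogonal $U$, the codebooks $U\mathcal C_M$ and $\mathcal C_M$ have the same law, so $\mathbb EV(Ux)=U\,\mathbb EV(x)$. Taking $U$ equal to the identity on $\mathbb Rx$ and to minus the identity on $x^\perp$ shows that $\mathbb EV(x)\in\mathbb Rx$. Taking $U$ arbitrary shows that the coefficient depends only on $\|x\|$. This proves (2). The coefficient is nonnegative because, by (6),

$$2\,r_M(\|x\|)\,\|x\|^2=\mathbb E\langle x,\ V(x)-V(-x)\rangle \tag{7}$$

is the mean of a nonnegative variable.

### A.2 Proof of Lemma 1

Let $Z=\|V(x)-x\|=\min_i\|C_i-x\|$. If $Z>2R$, no codeword lies in $\mathrm B$. Therefore

$$Z^2\le\min(Z,2R)^2+\|C_1-x\|^2\,\mathbf 1\{C_2,\dots,C_M\notin\mathrm B\}.$$

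Since $C_1$ is centered, the last term has mean $(\sigma^2+\|x\|^2)\tau^{M-1}\le(\sigma^2+D)\tau^{M-1}$. By (5), the first has mean

$$\int_0^{2R}2t\,\mathbb P(Z>t)\,\mathrm dt\le\int_0^\infty2t\,e^{-Mmv_d(t/2)^d}\,\mathrm dt=4c_d(mM)^{-2/d}.\qquad\square$$

### A.3 Proof of Lemma 2

Let $\|x\|=R$. By (5), the event

$$\|C_1-x\|\le R/2\quad\text{and}\quad\|C_2+x\|\le R/2$$

has probability at least $(q4^{-d})^2$. On this event $V(\pm x)$ is within $R/2$ of $\pm x$, so $\langle x,V(x)-V(-x)\rangle\ge R^2$. Off the event, this inner product is still nonnegative. Thus (7) gives $r_M(R)\ge\frac12q^216^{-d}$.

For $\beta\in(0,1]$ we have $\mathrm{VQ}(\beta x,\beta\mathcal C_M)=\beta V(x)$. So H2 at the point $\beta x$ reads $\beta R\,r_M(R)\le\beta R\,r_M(\beta R)$, whence $\kappa_M=r_M(R)$. $\square$

### A.4 Proof of Theorem 1

Fix $x\in\mathrm B$, and write $V=V(x)$ and $r=r_M(\|x\|)$. By independence, (2) and (3), $\mathbb E[SV]=x$. The mean of a random vector minimizes its mean squared distance to a point, so we may replace the center $x$ by $x/r$:

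$$
\begin{aligned}
\mathbb E\|SV-x\|^2&\le\mathbb E\|SV-x/r\|^2\\
&=\mathbb E\|S(V-x)+(S-1/r)\,x\|^2\\
&\le\frac2{\kappa_M^2}\big(\Delta_M+4^{-P}\|x\|^2\big).
\end{aligned}\tag{8}
$$

The last line uses $\|u+w\|^2\le2\|u\|^2+2\|w\|^2$, Lemma 1 and (3).

Given $\mathcal G$, the gradients are fixed and $\hat g_k$ is a function of $\xi_k$ alone, which proves (i). Each bucket is unbiased, which proves (ii). Finally, sum (8) over the $L=D/d$ buckets, whose squared norms add up to $D$:

$$\mathbb E\big[\|\hat g_k-g_k\|^2\mid\mathcal G\big]\le\frac{\|g_k\|^2}{D}\cdot\frac{2}{\kappa_M^2}\big(L\Delta_M+4^{-P}D\big)=\frac2{\kappa_M^2}\Big(\frac{\Delta_M}d+4^{-P}\Big)\|g_k\|^2.$$

As $\kappa_M\ge\kappa$, this proves (iii). Since $\tau<1$, the sequence $\Delta_M$ is decreasing and $O(M^{-2/d})$. $\square$

### A.5 Proof of Lemma 3

Let $f\ge0$ be an even function with $\int\|y\|f(y)\,\mathrm dy<\infty$. Pairing $y$ with $-y$ gives

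$$\int_{\mathrm B(x;t)}\langle x,y\rangle f(y)\,\mathrm dy=\int_{\langle x,y\rangle>0}\langle x,y\rangle f(y)\big(\mathbf 1_{\|y-x\|\le t}-\mathbf 1_{\|y+x\|\le t}\big)\,\mathrm dy\ \ge\ 0, \tag{9}$$

because $\|y-x\|<\|y+x\|$ when $\langle x,y\rangle>0$.

Suppose first that $0<\|x\|\le R/2$, and put $I(t)=\int_{\mathrm B(x;t)}\langle x,y\rangle p(y)\,\mathrm dy$. By (9), $I\ge0$. For $t\le R/2$ we have $\mathrm B(x;t)\subset\mathrm B$, and (9) with $f=p-m\mathbf 1_{\mathrm B}$ yields

$$I(t)\ge m\int_{\mathrm B(x;t)}\langle x,y\rangle\,\mathrm dy=mv_dt^d\|x\|^2\ge\frac mb\,\|x\|^2\,\mathbb P(\|C_1-x\|\le t).$$

Let $T=\min_{i\ge2}\|C_i-x\|$, which is independent of $C_1$. Up to a null event, $C_1$ is selected exactly when $\|C_1-x\|\le T$. By exchangeability, $\mathbb E\langle x,V(x)\rangle=M\,\mathbb E\,I(T)$, and therefore

$$
\begin{aligned}
r_M(\|x\|)&\ge\frac mb\,M\,\mathbb P\big(\|C_1-x\|\le T\le R/2\big)\\
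&=\frac mb\,\mathbb P\big(\mathrm B(x;R/2)\text{ contains at least two codewords}\big).
\end{aligned}\tag{10}
$$

Considering only $C_1$ and $C_2$, the last probability is at least $(q2^{-d})^2$.

For $R/2<\|x\|\le R$, take expectations in (6) with $y=x/2$. This gives $r_M(\|x\|)\ge\frac12r_M(\|x\|/2)$, and the first case applies to $x/2$. $\square$

## B Complements

Nothing in this appendix is used in the proof of Theorem 1.

### B.1 The constants for large codebooks

The constant $\kappa$ is very small because it must serve for $M=2$. For large $M$, the bound with $\kappa_M$ is much better. By Jensen's inequality and Lemma 1,

$$|r_M(\rho)-1|\le\sqrt{\Delta_M}/\rho\qquad(0<\rho\le R). \tag{11}$$

Under H2 it follows that $\kappa_M\to1$.

The same holds under H3 if $p$ is continuous at $0$. Indeed, apply (10) with $R$ replaced by a radius $\eta\le R$ so small that $\inf p/\sup p\ge1-\varepsilon$ on $\mathrm B(0;\eta)$. The probability in (10) tends to $1$ uniformly over $0<\|x\|\le\eta/2$, and (11) handles $\rho\ge\eta/2$.

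In both cases the relative variance is at most

$$(1+o(1))\Big(\frac{8c_d}{d}\,(mM)^{-2/d}+2\cdot4^{-P}\Big)\qquad(M\to\infty).$$

For a radially decreasing density, $c_dm^{-2/d}$ is the constant of [1, Eq. (14)]. For a Gaussian it grows exponentially in $D/d$, here as in [1].

The distortion asymptotics of [1, Theorem 2] can also be read off Appendix A.2. If $p$ is continuous at $x\in\mathrm B$, then $\mathbb P(M^{1/d}Z>s)\to e^{-v_dp(x)s^d}$. For $s\le2RM^{1/d}$ this probability is at most $e^{-mv_d(s/2)^d}$, and the event $Z>2R$ contributes an exponentially small term. Dominated convergence gives $M^{2/d}\,\mathbb EZ^2\to c_d\,p(x)^{-2/d}$.

### B.2 The role of positivity on $\mathrm B$

Take $d=D=2$, the bucket $x=(\sqrt2,0)$, and $p$ uniform on the unit disc. This density is bounded and satisfies A3 and A4 of [1], but $m=0$. Write $V(x)=(V_1,V_2)$, and let $h=(4\pi/M)^{2/3}$ with $M\ge13$, so that $h\le1$.

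The rectangle $[1-h/2,\,1-h/4]\times[-\sqrt h/2,\,\sqrt h/2]$ lies in the disc and has probability $1/M$. All its points are within $\sqrt2-1+h$ of $x$. With probability at least $1/2$ it contains a codeword, and then $V_1\ge1-h$.

Let $s=\pi/(8Mh)$. By a union bound, $[1-h,1]\times[-s,s]$ contains a codeword with probability at most $1/4$. Hence $\mathbb P(|V_2|>s)\ge1/4$.

Any scalar $S$ independent of the codebook with $\mathbb E[SV(x)]=x$ has $\mathbb ES^2\ge2$, because $\|V(x)\|\le1$. Thus

$$\mathbb E\|SV(x)-x\|^2\ge\mathbb ES^2\;\mathbb EV_2^2\ge s^2/2.$$

The right side is a positive constant times $M^{-2/3}$, whatever the value of $P$. This rules out a bound of the form $O(M^{-1})+O(2^{-P})$.
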